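# Short Proofs for Fast Multimarginal Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multimarginal optimal transport (MOT) with $m$ marginals on $n$ points, $N=n^m$ costs, and normalized inverse accuracy $\kappa$. Augustino et al. showed that, for fixed $m$ and small constant accuracy, constructing an exactly feasible sparse coupling takes $\widetilde\Theta(\sqrt{Nn})$ quantum queries and $\widetilde\Theta(N)$ classical queries. We give short proofs of stronger forms of their constructive upper and lower bounds, with quantum maximum finding as the only imported algorithm. Classically, a three-line deterministic iteration solves MOT in $O(mN\kappa\log N)$ operations. Quantumly, repeated greedy choices from random fibers produce a coupling with $O(m^2n\kappa^2)$ atoms in $O(m^2\sqrt{Nn}\,\kappa^2\log(2\kappa))$ queries, improving on $\widetilde O(m^4\sqrt{Nn}\,\kappa^3)$. Finally, deleting one element from a random set gives lower bounds of $\Omega(N/m^2)$ classical and $\Omega(\sqrt{Nn}/m)$ quantum queries, which hold for growing $m$ and for outputs of any size.

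## 1 Introduction

Let $\mu_1,\dots,\mu_m$ be probability vectors, with $m\ge2$, and let $C$ be a real cost tensor on the product of their ground sets. A *coupling* is a nonnegative tensor whose marginals are exactly these vectors. Writing $\mathcal U(\mu)$ for the set of couplings, the MOT problem is

$$
\mathsf{MOT}(C,\mu)=\min_{X\in\mathcal U(\mu)}\langle C,X\rangle .
$$

A coupling is *$\varepsilon$-optimal* if its cost exceeds this value by at most $\varepsilon$. Put $\Delta_C=\max C-\min C$ and $\kappa=\max\{1,\Delta_C/\varepsilon\}$. The notation $\widetilde O$ suppresses polylogarithmic factors in $m$, $n$ and $\kappa$.

The central result of Augustino et al. [ASA+26] is a quantum algorithm that lists an $\varepsilon$-optimal coupling after $\widetilde O(m^4\sqrt{Nn}\,\kappa^3)$ cost queries (their Theorem 5.3). They also show that its dependence on $n$ is optimal up to logarithms (their Theorem 7.1 and Corollary 7.2).

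Their upper bound rests on fourteen preparatory statements. It regularizes the problem, analyzes Sinkhorn scaling under noisy quantum estimates, trims the resulting Gibbs tensor, samples from it by amplified rejection, and rounds the sample. Their lower bound invokes Pippenger's hypergraph matching theorem and a theorem on multi-solution quantum search. They also obtain near-linear classical algorithms by reduction to the solvers of [JT23] and [AO19].

Our quantum algorithm builds the list directly. Each support point has a price proportional to the amount by which it has been overused so far. We draw a first coordinate from $\mu_1$ and search for the best tuple with that coordinate at the current prices. In expectation, this choice does at least as well at those prices as a sample from an optimal coupling. A quadratic potential turns this comparison into a guarantee on both cost and marginals after $O(m^2n\kappa^2)$ rounds. Each round searches $N/n$ entries, which accounts for the factor $n\sqrt{N/n}=\sqrt{Nn}$. The potential argument is the drift-plus-penalty method [Nee10], also familiar from online allocation [AD15, LSY20].

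The same potential gives the classical running time without an external solver. For the lower bounds, a variance estimate takes the place of Pippenger's theorem, and a direct adversary calculation [Amb02] takes the place of the multi-solution search theorem. All three arguments share one rounding lemma.

**Table 1.** Bounds for $m$ marginals on $n$ points. Lower bounds are for small constant accuracy.

| Quantity | [ASA+26] | This paper |
|---|---|---|
| Classical operations | $O(m^2N\kappa\log N)$ deterministic; $O(mN\kappa\log(N\kappa)\log(2\kappa))$ randomized | $O(mN\kappa\log N)$ deterministic |
| Quantum queries | $\widetilde O(m^4\sqrt{Nn}\,\kappa^3)$ | $O(m^2\sqrt{Nn}\,\kappa^2\log(2\kappa))$ |
| Atoms in the quantum output | $O(m^2n\kappa^2\log(mn\kappa))$ | $O(m^2n\kappa^2)$ |
| Classical query lower bound | $\Omega(N/\log^2n)$ for fixed $m$ | $\Omega(N/m^2)$ |
| Quantum query lower bound | $\Omega(\sqrt{Nn}/\log n)$ for fixed $m$ and $n\,\mathrm{polylog}(n)$ atoms | $\Omega(\sqrt{Nn}/m)$ |

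Section 2 sets up notation and rounding. Sections 3 and 4 contain the classical and quantum algorithms and can be read independently. Section 5 relates them to earlier methods, Section 6 proves the lower bounds, and Section 7 describes what remains open.

## 2 Preliminaries

Let $\mu_k$ be a distribution on $[n_k]$, and put $I=[n_1]\times\dots\times[n_m]$, $N=|I|$ and $M=\sum_kn_k$. A *point* is a pair $v=(k,j)$ with $j\in[n_k]$. A tuple $i\in I$ *contains* $v$ if $i_k=j$, and the tuples containing $v$ form its *fiber*. Define

$$
(AX)_v=\sum_{i\ni v}X_i,\qquad (A^\top y)_i=\sum_{v\in i}y_v,\qquad b_{(k,j)}=\mu_{k,j}.
$$

Then $\mathcal U(\mu)=\{X\ge0:AX=b\}$ and $\sum_vb_v=m$. Write $u_+=\max\{u,0\}$, applied entrywise to vectors. The *excess* of a tensor $X\ge0$ is

$$
\operatorname{ex}(X)=\|(AX-b)_+\|_1 .
$$

An *atom* is a pair $(i,w)$ with $w\ge0$. A list of atoms represents the sum of the tensors $we_i$, where $e_i$ is the unit tensor at $i$.

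The following lemma is a list version of the usual trim-and-complete rounding [AWR17, LHCJ22]. A similar step ends the proof of [ASA+26, Lemma 5.2].

**Lemma 2.1 (Greedy rounding).** *Given $s$ atoms representing $X\ge0$, one can compute at most $s+M$ atoms representing a coupling $Y$ such that*

$$
\langle B,Y\rangle\ge\langle B,X\rangle-\operatorname{ex}(X)\qquad\text{for all }B\in[0,1]^I .
$$

*The computation takes $O(m(s+M))$ operations and only compares and subtracts weights.*

*Proof.* Give each point $v$ capacity $b_v$. Process the atoms in order. Cut the weight of each atom, if necessary, to the smallest remaining capacity among its $m$ points, and deduct the resulting weight from those capacities.

Every atom that was cut contains a point whose capacity is now zero. For such a point $v$, the atoms containing $v$ started with total weight $(AX)_v$ and retain exactly $b_v$. Summing over these points shows that at most $\operatorname{ex}(X)$ weight was lost.

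The remaining capacities have the same sum in each of the $m$ modes. While this sum is positive, take the first point of positive capacity in each mode. Add their tuple as an atom, with the smallest of their capacities as its weight, and deduct as before. Each step exhausts a new point, so we reach a coupling within $M$ steps. The inequality holds because $B\le1$ on the lost weight and $B\ge0$ on the added weight. ∎

**Normalization.** If $\Delta_C\le\varepsilon$, every coupling is $\varepsilon$-optimal, and rounding the empty list supplies one. Otherwise, as in [BJKS18, Qua19, ASA+26], we pass from costs to benefits:

$$
B_i=\frac{\max C-C_i}{\Delta_C}\in[0,1].
$$

Fix an optimal coupling $X^\star$ and put $P^\star=\langle B,X^\star\rangle$. For every coupling $Y$, the gap $P^\star-\langle B,Y\rangle$ is nonnegative, and $Y$ is $\varepsilon$-optimal exactly when this gap is at most $1/\kappa$.

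**The potential.** Let $\phi(u)=\frac12(u_+)^2$. Its derivative $u_+$ is nondecreasing and $1$-Lipschitz, so for real $u$ and $g$,

$$
\phi(u)+u_+g\ \le\ \phi(u+g)\ \le\ \phi(u)+u_+g+\tfrac12g^2. \tag{1}
$$

By the arithmetic–geometric mean inequality, for every $\eta>0$,

$$
u_+\le\eta\,\phi(u)+\frac1{2\eta}. \tag{2}
$$

## 3 A near-linear classical algorithm for MOT

In this section we count exact real operations, including scalar exponentials. Delete all points of mass zero, and then all modes with only one point. This does not increase $m$, $N$ or $\kappa$, and if fewer than two modes remain the coupling is unique. We may therefore assume that $b>0$ and every $n_k\ge2$, and normalize as in Section 2.

> **Algorithm 1 (Multiplicative updates with prices).**
> Set $X_0=\mu_1\otimes\dots\otimes\mu_m$, $z_0=0\in\mathbb R^M$ and $T=\lceil7m\kappa\log N\rceil$. Write $h_{t,v}=(AX_t)_v/b_v-1$ for the relative overload of $v$ at time $t$. For $t=1,\dots,T$, compute entrywise
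> $$
> \begin{aligned}
> y_t&=(z_{t-1}+h_{t-1})_+,\\
> X_t&=X_{t-1}\exp\!\big((B-A^\top y_t)/(6m)\big),\\
> z_t&=(z_{t-1}+h_t)_+ .
> \end{aligned}
> $$
> Round $\bar X=\frac1T\sum_{t=1}^TX_t$ by Lemma 2.1.

The analysis uses the unnormalized relative entropy

$$
D(X,X')=\sum_i\Big(X_i\log\frac{X_i}{X'_i}-X_i+X'_i\Big)\ \ge0 .
$$

**Lemma 3.1 (Stability of the overloads).** *For every $t\ge1$,*

$$
\tfrac12\sum_vb_v(h_{t,v}-h_{t-1,v})^2\le6m\,D(X_t,X_{t-1}).
$$

*Proof.* We first show by induction that $AX_t\le3b$, starting from $AX_0=b$. If $(AX_{t-1})_v\ge2b_v$, then $y_{t,v}\ge1$, because $z_{t-1}\ge0$. Since $B\le1$ and $y_t\ge0$, no entry in the fiber of $v$ increases. Otherwise, $(AX_t)_v\le2e^{1/(6m)}b_v\le3b_v$.

Put $\rho_i=(X_{t,i}-X_{t-1,i})^2/(X_{t,i}+X_{t-1,i})$. Cauchy–Schwarz on the fiber of $v$ gives

$$
b_v(h_{t,v}-h_{t-1,v})^2\le\frac{(AX_t+AX_{t-1})_v}{b_v}\sum_{i\ni v}\rho_i\le6\sum_{i\ni v}\rho_i .
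$$

The right-hand sides sum to $6m\sum_i\rho_i$. For $u,u'>0$, Taylor's theorem gives $u\log(u/u')-u+u'\ge(u-u')^2/(2(u+u'))$. Hence $\sum_i\rho_i\le2D(X_t,X_{t-1})$. ∎

**Theorem 3.2 (Deterministic near-linear MOT).** *An $\varepsilon$-optimal coupling can be computed deterministically in $O(mN\kappa\log(2N))$ operations, using $O(m\kappa\log(2N))$ matrix–vector rounds.*

*Proof.* Expanding $D$ and using the update rule and $AX^\star=b$, we have

$$
\begin{aligned}
6m\big[D(X^\star,X_{t-1})-D(X^\star,X_t)-D(X_t,X_{t-1})\big]
&=\langle B-A^\top y_t,\,X^\star-X_t\rangle\\
&=P^\star-\langle B,X_t\rangle+\langle y_t,AX_t-b\rangle .
\end{aligned}\tag{3}
$$

Let $\Phi_t=\sum_vb_v\phi(z_{t,v})$. At $u=z_{t-1,v}+h_{t-1,v}$, apply the upper bound in (1) with $g=h_{t,v}-h_{t-1,v}$ and the lower bound with $g=-h_{t-1,v}$. Subtraction gives

$$
\phi(z_{t,v})-\phi(z_{t-1,v})\le y_{t,v}h_{t,v}+\tfrac12(h_{t,v}-h_{t-1,v})^2 .
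$$

Multiply by $b_v$, sum over $v$, and use Lemma 3.1:

$$
\Phi_t-\Phi_{t-1}\le\langle y_t,AX_t-b\rangle+6m\,D(X_t,X_{t-1}). \tag{4}
$$

Combining (3) and (4) and summing over $t$ yields

$$
T\big(P^\star-\langle B,\bar X\rangle\big)+\Phi_T\le6m\,D(X^\star,X_0)\le6m\log N .
$$

The last step uses $D(X^\star,X_0)=\sum_kH(\mu_k)-H(X^\star)$, where $H$ is Shannon entropy.

The update for $z_t$ implies $z_T\ge(h_1+\dots+h_T)_+$. Thus (2) with $\eta=1$ gives $T\operatorname{ex}(\bar X)\le\langle b,z_T\rangle\le\Phi_T+m/2$. By Lemma 2.1, the output $Y$ satisfies

$$
P^\star-\langle B,Y\rangle\le\frac{6m\log N+m/2}{T}\le\frac1\kappa .
$$

Each round costs $O(N)$ operations. To compute $AX$, sum out the modes from last to first, and obtain the $k$th marginal from the intermediate tensor with $n_1\cdots n_k$ entries. To compute $A^\top y$, build the partial sums $y_{(1,i_1)}+\dots+y_{(k,i_k)}$ for increasing $k$. In both cases the sizes add up to at most $2N$, since every $n_k\ge2$. Also $M\le N$, so the final rounding costs $O(mN)$. ∎

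This implies the running times of both classical algorithms in [ASA+26, Theorems 3.3 and 3.8].

## 4 Quantum construction of a sparse coupling

### 4.1 Access model and maximum finding

From now on, $n_1=\dots=n_m=n\ge2$. We work in the model of [ASA+26, Section 4.1]. Costs, marginal masses and $\varepsilon$ are exact binary fixed-point numbers of at most $\ell_C$, $\ell_\mu$ and $\ell_\varepsilon$ bits. Put

$$
\ell=\ell_C+\ell_\mu+\ell_\varepsilon+m\log n .
$$

A cost query is the map $|i\rangle|x\rangle\mapsto|i\rangle|x\oplus C_i\rangle$. The marginals and a classical working vector of length $mn$ can be read in superposition, and we count these lookups separately. That model also allows preparation of marginal states, which we do not need.

**Lemma 4.1 (Maximum finding, Dürr and Høyer [DH96]).** *Given coherent access to $d$ numbers and $\delta\in(0,1/2]$, a quantum algorithm returns an index that attains the maximum with probability at least $1-\delta$. It makes $O(\sqrt d\log(1/\delta))$ evaluations in the worst case, with $O(1)$ comparisons and $O(\log d)$ further gates per evaluation.*

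This is their algorithm repeated $\lceil\log_2(1/\delta)\rceil$ times, keeping the best answer and breaking ties by index. To search $[n]^r$, we round $n^r$ up to a power of two and decode each index by its last $r$ digits in base $n$. The resulting repetitions do not affect the maximum.

### 4.2 Greedy choices in random fibers

Assume $\Delta_C>\varepsilon$. Set $\delta=1/(10\kappa)$. Let $\eta$ be the largest power of two not exceeding $\delta/m$, and let $T$ be the smallest power of two with $T\ge n/\eta^2$. Then $T=O(m^2n\kappa^2)$.

> **Algorithm 2 (Random-fiber greedy).**
> Start with an empty list and a counter $c_v=0$ for each point $v$. For $t=1,\dots,T$:
>
> 1. Define, without tabulating them, the prices $y_t=\eta\,(c-(t-1)b)_+$ and the profits $\pi_t=B-A^\top y_t$.
> 2. Draw $j\sim\mu_1$. Use Lemma 4.1, with failure probability $\delta$, to search the fiber $\{i:i_1=j\}$ for a tuple of maximum profit.
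> 3. Evaluate the profit of the returned tuple $i$. If it is positive, append the atom $(i,1/T)$ and add one to the counters of the $m$ points of $i$.
>
> Round the list by Lemma 2.1.

**Lemma 4.2 (Expected gap).** *The coupling $Y$ returned by Algorithm 2 satisfies*

$$
\mathbb E\big[P^\star-\langle B,Y\rangle\big]\le\frac1{4\kappa}.
$$

*Proof.* Let $X_t=e_i$ if round $t$ appends the tuple $i$, and let $X_t=0$ if it appends nothing. Put $g_t=AX_t-b$ and $r_t=g_1+\dots+g_t$, so that $y_t=\eta(r_{t-1})_+$. Write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

For the sampled $j$, a successful search gives $\langle\pi_t,X_t\rangle=\max_{i:i_1=j}(\pi_{t,i})_+$. This number is at most $1$, because $B\le1$ and $y_t\ge0$. A failed search still gives $\langle\pi_t,X_t\rangle\ge0$, by step 3. Since $X^\star$ places mass $\mu_{1,j}$ on this fiber,

$$
\mathbb E_t\langle\pi_t,X_t\rangle\ \ge\ \sum_j\mu_{1,j}\max_{i:i_1=j}(\pi_{t,i})_+-\delta\ \ge\ \langle\pi_t,X^\star\rangle-\delta .
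$$

Substituting $\pi_t=B-A^\top y_t$ and $AX^\star=b$, we obtain

$$
\mathbb E_t\big[\langle B,X_t\rangle-\langle y_t,g_t\rangle\big]\ge P^\star-\delta . \tag{5}
$$

Let $\Phi_t=\eta\sum_v\phi(r_{t,v})$. The vectors $AX_t$ and $b$ are nonnegative, and each has squared Euclidean norm at most $m$. Hence $\|g_t\|_2^2\le2m$, and (1) gives

$$
\Phi_t-\Phi_{t-1}\le\langle y_t,g_t\rangle+\eta m . \tag{6}
$$

Before rounding, the list represents $\bar X=\frac1T\sum_tX_t$. Averaging (5) and (6) over $t$ gives

$$
\mathbb E\big[\langle B,\bar X\rangle-\Phi_T/T\big]\ge P^\star-\delta-\eta m .
$$

Moreover $A\bar X-b=r_T/T$, so (2) gives $\operatorname{ex}(\bar X)\le\Phi_T/T+mn/(2\eta T)$. By Lemma 2.1,

$$
\mathbb E\big[P^\star-\langle B,Y\rangle\big]\le\delta+\eta m+\frac{mn}{2\eta T}\le\frac52\delta=\frac1{4\kappa}.\qquad ∎
$$

**Theorem 4.3 (Quantum sparse MOT).** *There is a quantum algorithm that always returns an exactly feasible coupling as a classical list of $O(m^2n\kappa^2)$ atoms. With probability at least $2/3$, the coupling is $\varepsilon$-optimal. Put*

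$$
Q=m^2\sqrt{Nn}\,\kappa^2\log(2\kappa).
$$

*The algorithm uses $O(Q)$ cost queries, $\widetilde O(mQ)$ lookups and arithmetic operations, $O(m^3n\kappa^2)$ writes to the working vector, and $\widetilde O(mQ\ell^2)$ non-oracle gates. Each output atom has $O(m\log n+\ell_\mu+\log(mn\kappa))$ bits, and the list is written in time linear in its bit length.*

*Proof.* Find $\max C$ and $\min C$ by Lemma 4.1, with $O(\sqrt N)$ queries and total failure probability at most $1/12$. If their difference is at most $\varepsilon$, round the empty list. Otherwise run Algorithm 2.

When the range is correct, the gap $P^\star-\langle B,Y\rangle$ is nonnegative. By Lemma 4.2 and Markov's inequality, it exceeds $1/\kappa$ with probability at most $1/4$. The total failure probability is therefore at most $1/3$. A failed range search returns entries of $C$, so it can only underestimate $\kappa$ and cannot increase the resource bounds. Rounding gives exact feasibility in every execution.

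The list has at most $T+mn$ atoms. The $T$ searches make $O(T\sqrt{N/n}\log(1/\delta))=O(Q)$ profit evaluations. We implement them using the rescaled profit

$$
\Delta_C\,\pi_{t,i}=\max C-C_i-\Delta_C\,\eta\sum_{v\in i}\big(c_v-(t-1)b_v\big)_+ .
$$

Since $\log\kappa=O(\ell_C+\ell_\varepsilon)$, every term on the right is an exact fixed-point number with $O(\ell)$ bits. One evaluation, including index decoding and uncomputation, takes $O(1)$ cost queries, $O(m)$ lookups and $O(m)$ exact operations of $O(\ell^2)$ gates each.

The working vector is $c$, and each round changes at most $m$ of its entries. An exact sample from $\mu_1$ takes $\ell_\mu$ random bits and a binary search in precomputed prefix sums. Rounding takes $O(m(T+mn))$ operations and keeps all weights integer multiples of $\min\{1/T,2^{-\ell_\mu}\}$. This gives the remaining bounds. ∎

Each of these bounds is at most the corresponding bound in [ASA+26, Theorem 5.3], so that theorem follows in full.

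## 5 Comparison with existing approaches

The closest quantum algorithm is the value estimator in [ASA+26, Appendix A]. It also performs $O(m^2n\kappa^2)$ dual steps by maximum finding, but each step searches the whole tensor, and it returns no coupling. Algorithm 2 saves a factor $\sqrt n$ by searching one random fiber, and it keeps the maximizers as its output.

The optimization principle in Lemma 4.2 is classical. The squared positive residual appears in Blackwell's approachability argument [Bla56], and trading a quadratic potential against the objective is drift-plus-penalty [Nee10]. Greedy responses to learned prices are analyzed for online allocation in [AD15, LSY20, BLM20], and [DJSW19] runs online algorithms on sampled requests to solve offline programs. In transport, related updates occur in the auction algorithm [Ber88] and in stochastic optimization of the semi-dual [GCPB16]. The contribution here is the observation that this principle, with maximum finding inside a fiber, proves the entire sparse-recovery theorem.

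In Algorithm 1, the price is a queue plus its latest increment. This follows Yu and Neely [YN17] and can be viewed as an optimistic gradient step [RS13]. For two marginals, direct methods with $\widetilde O(\kappa)$ iterations are given in [JST19, LCH+23], and the latter also weights dual steps by the marginals. Unnormalized entropy and bounded-load invariants are familiar from packing and covering solvers; see [AO19]. Here the invariant $AX_t\le3b$ supplies the stability estimate needed for a short analysis.

## 6 Lower bounds

As in [ASA+26], we hide zero-cost entries at random and show that a good output reveals many of them. We first bound the number of queries needed to do so. The quantum part is Ambainis's adversary argument [Amb02], averaged over pairs of sets that differ in one element. Terao and Mori [TM24] use a similar relation for graph matching.

**Lemma 6.1 (Guessing many marked entries).** *Let $S$ be a uniformly random $K$-element subset of $I$, where $K\ge1$ and $N\ge13K$. Suppose an algorithm makes at most $q$ membership queries and outputs, on every input, a set $G$ of size at most $n$. If $\mathbb E|G\cap S|\ge n/3$, then*

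$$
q\ge\frac n4\cdot\frac{N-K}{K}\quad\text{classically},\qquad\qquad q\ge\frac n{48}\sqrt{\frac{N-K}{K}}\quad\text{quantumly}.
$$

*Proof.* Choose $a$ uniformly from $S$ and put $S'=S\setminus\{a\}$. Given $S$, the element $a$ is uniform over $K$ positions. Given $S'$, it is uniform over $N-K+1$ positions. Let $p$ and $p'$ be the probabilities that the output contains $a$ when the algorithm is run on $S$ and on $S'$, respectively. Then

$$
p\ge\frac n{3K},\qquad p'\le\frac n{N-K}\le\frac n{12K}. \tag{7}
$$

In the classical case, use the same random bits in both runs. They agree unless the run on $S'$ queries $a$, which has probability at most $q/(N-K)$. Hence $q/(N-K)\ge p-p'\ge n/(4K)$.

In the quantum case, defer all measurements. Let $\psi_S$ and $\psi_{S'}$ be the states of the two runs at a given time, and put

$$
W=\mathbb E\|\psi_S-\psi_{S'}\|^2=2-2\,\mathbb E\operatorname{Re}\langle\psi_S,\psi_{S'}\rangle .
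$$

Initially $W=0$, and only queries change it. Let $\Pi_a$ project onto query position $a$. The two oracles preserve the query position and differ only at $a$. A query therefore changes the inner product by at most $2\|\Pi_a\psi_S\|\,\|\Pi_a\psi_{S'}\|$. Conditioning on $S$ and on $S'$, respectively, gives

$$
\mathbb E\|\Pi_a\psi_S\|^2\le\frac1K,\qquad\mathbb E\|\Pi_a\psi_{S'}\|^2\le\frac1{N-K}.
$$

By Cauchy–Schwarz, the final value of $W$ is at most $4q/\sqrt{K(N-K)}$.

Now project both final states onto the outputs that contain $a$. The projected states have mean squared norms $p$ and $p'$. The triangle inequality in $L^2$ and (7) give

$$
\sqrt W\ge\sqrt p-\sqrt{p'}\ge\sqrt{\frac n{12K}} .
$$

Comparing the two bounds on $W$ proves the claim. ∎

**Theorem 6.2 (Lower bounds for explicit outputs).** *Let $n^{m-1}\ge1300m^2$, and let all marginals be uniform. Suppose that, for every $C\in\{0,1\}^I$, an algorithm returns with probability at least $2/3$ a list of any length representing a tensor $X\ge0$ with*

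$$
\langle C,X\rangle\le\mathsf{MOT}(C,\mu)+\tfrac1{10},\qquad\|AX-b\|_1\le\tfrac1{10}. \tag{8}
$$

*Then it makes $\Omega(N/m^2)$ cost queries if it is classical, and $\Omega(\sqrt{Nn}/m)$ if it is quantum. The implied constants are absolute.*

*Proof.* Set $K=100m^2n$, so that $N\ge13K$. Draw $S$ as in Lemma 6.1 and put $C=1-\mathbf 1_S$.

We first show that the optimum is small on average. Let $Z=\mathbf 1_S/K$. For each point $v$, the count $K(AZ)_v$ is hypergeometric, with mean $K/n$ and variance at most $K/n$. Thus $\mathbb E|(AZ-b)_v|\le1/\sqrt{Kn}$. Lemma 2.1 with $B=\mathbf 1_S$ rounds $Z$ to a coupling of cost at most $\operatorname{ex}(Z)$. Therefore

$$
\mathbb E\,\mathsf{MOT}(C,\mu)\le\frac{mn}{\sqrt{Kn}}=\frac1{10}.
$$

Next we turn the algorithm's output $X$ into a set $G$, using no further queries. Treat a malformed output as $X=0$. Scale each fiber $\{i:i_1=j\}$ of mass greater than $1/n$ down to mass $1/n$, and call the result $X'$. From each of these $n$ fibers select at most one tuple, choosing $i$ with probability $nX'_i$. The selected tuples form $G$, so $|G|\le n$.

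When (8) holds, $X'$ has total mass at least $9/10$. Its mass outside $S$ is $\langle C,X'\rangle\le\mathsf{MOT}(C,\mu)+1/10$. Its mass on $S$ is then at least $4/5-\mathsf{MOT}(C,\mu)$. This mass is always nonnegative, and (8) holds with probability at least $2/3$ for every $S$, so

$$
\mathbb E|G\cap S|\ge\frac23\,n\Big(\frac45-\frac1{10}\Big)>\frac n3 .
$$

Lemma 6.1, with $K=100m^2n$ and $N-K\ge12N/13$, gives both bounds. ∎

For fixed $m$, the size condition holds for all large $n$. Theorem 6.2 therefore implies [ASA+26, Theorem 7.1] for every accuracy $\varepsilon_0<1/10$ allowed there. It also gives the extension to growing $m$ left open in that paper. The next statement implies their Corollary 7.2.

**Corollary 6.3 (Tight query complexity).** *Fix $m\ge2$, and consider instances with $\Delta_C\le1$ and $\varepsilon\le1/10$. For large $n$, constructing an $\varepsilon$-optimal coupling with at most $mn$ atoms has randomized query complexity $\Theta(N)$. Its quantum query complexity is $\Theta(\sqrt{Nn})$ for constant $\varepsilon$, and $\widetilde\Theta(\sqrt{Nn})$ for $\varepsilon\ge(\log n)^{-O(1)}$. The same holds with any larger limit on the number of atoms.*

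*Proof.* The lower bounds come from Theorem 6.2. Classically, read all costs and output a basic optimal solution. There are $mn$ equality constraints, so this solution has at most $mn$ atoms. Quantumly, apply Theorem 4.3 and query the $O(m^2n\kappa^2)$ listed costs. Then output a basic optimal solution of the linear program restricted to the listed tuples. ∎

## 7 Discussion and limitations

For fixed $m$ and small constant accuracy, the upper and lower query bounds now agree up to constant factors. The optimal dependence of the quantum query complexity on $m$ and $\kappa$ remains open.

Algorithm 2 bypasses entropic regularization, so it does not reproduce the tensor-scaling results that [ASA+26] proves along the way. We also do not treat their separate value-estimation results. As in their work, the classical bound is for real arithmetic, and the quantum gate count excludes the implementation of cost queries and lookups. Our counts of queries, lookups and writes are within their bounds, so their compilation estimates [ASA+26, Remark 5.5] remain valid for Algorithm 2.

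## References

[AD15] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015. arXiv:1410.7596.

[Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.

[AO19] Z. Allen-Zhu and L. Orecchia. Nearly linear-time packing and covering LP solvers. *Math. Program.* 175, 2019.

[ASA+26] B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu and C. Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513.

[AWR17] J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NIPS 2017. arXiv:1705.09634.

[Ber88] D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.* 14, 1988.

[BJKS18] J. Blanchet, A. Jambulapati, C. Kent and A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717.

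[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[BLM20] S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. arXiv:2011.10124.

[DH96] C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[DJSW19] N. R. Devanur, K. Jain, B. Sivan and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *J. ACM* 66, 2019. arXiv:1903.03944.

[GCPB16] A. Genevay, M. Cuturi, G. Peyré and F. Bach. Stochastic optimization for large-scale optimal transport. NIPS 2016.

[JST19] A. Jambulapati, A. Sidford and K. Tian. A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. arXiv:1906.00618.

[JT23] A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. NeurIPS 2023.

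[LCH+23] G. Li, Y. Chen, Y. Huang, Y. Chi, H. V. Poor and Y. Chen. Fast computation of optimal transport via entropy-regularized extragradient methods. arXiv:2301.13006.

[LHCJ22] T. Lin, N. Ho, M. Cuturi and M. I. Jordan. On the complexity of approximating multimarginal optimal transport. *J. Mach. Learn. Res.* 23, 2022.

[LSY20] X. Li, C. Sun and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. arXiv:2003.02513.

[Nee10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* Morgan & Claypool, 2010.

[Qua19] K. Quanrud. Approximating optimal transport with linear programs. SOSA 2019.

[RS13] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NIPS 2013.

[TM24] T. Terao and R. Mori. Parameterized quantum query algorithms for graph problems. arXiv:2408.03864.

[YN17] H. Yu and M. J. Neely. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. *SIAM J. Optim.* 27, 2017. arXiv:1512.08370.
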